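\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\RSD}{\mathrm{RSD}}
\newcommand{\QC}{\mathrm{QC}}
\newcommand{\RQC}{\mathrm{RQC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\vSTAT}{\mathrm{vSTAT}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\frc}{\mathrm{frac}}

\title{A Short Proof of the General Characterization\\ of the Statistical Query Complexity}
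\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistical query (SQ) algorithm sees its input distribution only through approximate expectations of bounded functions. Feldman showed that the number of queries needed to solve a search problem is determined by its randomized statistical dimension $d$, up to a factor of about $R/\tau^2$. Here $\tau$ is the tolerance and $R$ is the KL-radius of the class of input distributions. His upper bound runs the Multiplicative Weights algorithm and invokes its regret bound.

We give a short, self-contained proof that uses no online learning. Among the mixtures of the distributions that agree with the oracle's answers, take the one of least relative entropy. This minimum is bounded and can only grow, so in most rounds it barely changes. In such a round the triangle inequality finishes the argument. The same proof covers the $\STAT$ and $\VSTAT$ oracles. It saves a logarithmic factor in both of the original upper bounds, and a further factor of $1/\tau^2$ for $\VSTAT$.
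\end{abstract}

\section{Introduction}
In the statistical query model of Kearns \cite{Kea98}, an algorithm has to solve a problem about an unknown distribution $D$ over a domain $X$ without seeing any samples. It may submit a function $\phi:X\to[-1,1]$ to the oracle $\STAT_D(\tau)$, which reports the mean of $\phi$ under $D$ with an arbitrary error of at most $\tau$. Many algorithms of learning theory and statistics fit this model, and yet it admits unconditional lower bounds. It is therefore useful to know which parameter of a problem governs the number of queries.

Feldman \cite{Fel17} found such a parameter for arbitrary search problems. Let $d$ be the randomized statistical dimension of a problem $\Z$ at tolerance $\tau$ and success probability $\alpha$ (Def.~\ref{def:rsd}), and let $R$ be the KL-radius of its class of input distributions. Write $\RQC(\Z,\cO,\beta)$ for the number of queries to an oracle $\cO$ that are needed to succeed with probability $\beta$. His main theorem \cite[Sec.~4.2]{Fel17} says that for $\beta>\alpha>\delta>0$,
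\begin{align}
\RQC(\Z,\STAT(\tau),\beta)&\ge d\,(\beta-\alpha),\label{eq:old-lower}\\
\RQC(\Z,\STAT(\tau/3),\alpha-\delta)&=O\left(d\cdot\frac{R}{\tau^2}\cdot\log\frac{R}{\tau\delta}\right),\label{eq:old-upper}
\end{align}
where the upper bound is for a finite class over a finite domain. For $\vSTAT$, a symmetric form of the variance-sensitive oracle $\VSTAT$, he proves the same bounds with $\tau^4$ in place of $\tau^2$ \cite[Sec.~5.2]{Fel17}. The purpose of this paper is to prove these statements more simply.

\subsection{Prior work}
Blum, Furst, Jackson, Kearns, Mansour and Rudich \cite{BFJ94} characterized weak SQ learning over a fixed distribution. Strong learning in that setting was characterized by, among others, Simon \cite{Sim07}, Feldman \cite{Fel12} and Sz\"or\'enyi \cite{Szo09}. Sz\"or\'enyi also studied learners that keep their hypothesis consistent with the oracle's answers. Feldman, Grigorescu, Reyzin, Vempala and Xiao \cite{FGRVX17} introduced $\VSTAT$ and gave a lower bound technique for general search problems.

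The proof of \eqref{eq:old-upper} in \cite{Fel17} is a reduction to online learning. It maintains a reference distribution and tests it against the oracle on random queries. When a discrepancy exceeds a threshold, the offending query is given a sign and passed to Multiplicative Weights as a loss vector. The regret theorem, which is quoted, bounds the number of updates. A union bound then controls the chance that some test accepts too early. Feldman and Ghazi \cite{FG17} apply the characterization to $k$-wise queries. Chen and Rakhlin \cite{CR25} extend it to general query-based learning. They show that the dimension is quantitatively equivalent to a decision-estimation coefficient, and they derive upper bounds from general algorithms for interactive decision making. We know of no proof simpler than the original one.

Our ingredients are known from other settings. Minimizing relative entropy subject to all past constraints is the rule behind totally corrective boosting \cite{KW99,WLR06} and the maximum entropy learner of Long and Wu \cite{LW04}. These works are the closest in technique, and the last two show that this rule can match the guarantees of multiplicative updates. Lemma~\ref{lem:midpoint} combines Csisz\'ar's parallelogram identity \cite{Csi75} with a comparison of the Jensen--Shannon and triangular divergences found in Tops{\o}e \cite{Top00}. Looking for a step at which a bounded monotone quantity stalls is familiar from regularity lemmas (e.g.\ \cite{AFKS00}). Returning the hypothesis of a random round is familiar from online-to-batch conversion (e.g.\ \cite{HW95}). Our contribution is the proof of Feldman's theorem that results from combining them.

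\subsection{Overview of results}
We prove \eqref{eq:old-lower} and the following strengthening of \eqref{eq:old-upper} (Thm.~\ref{thm:main}):
\[
\RQC(\Z,\STAT(\tau/3),\alpha(1-\delta))=O\left(d\cdot\frac{R}{\tau^2}\cdot\log\frac{2}{\delta}\right).
\]
Beyond elementary calculus and probability, the proof uses only the Cauchy--Schwarz inequality and the non-negativity of KL-divergence.

\paragraph{Decision problems:}
We need two facts about distinguishing a set of distributions from one reference distribution (Sec.~\ref{sec:decision}). Small dimension yields a random query that distinguishes, and an algorithm with few queries forces small dimension. Both facts are from \cite{Fel17}, and we prove each in a few lines. The lower bound is an instance of the second.

\paragraph{General (search) problems:}
The simplification is in the upper bound (Sec.~\ref{sec:search}). Our algorithm runs for a fixed number of rounds and uses the answers only to discard distributions that contradict them. Its reference distribution is the mixture of the surviving distributions that has least relative entropy. By the pigeonhole principle the reference hardly moves in at least half of the rounds. In each of these rounds it must already have been accurate on all the queries asked. The algorithm takes its output from one such round, chosen at random.

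The online learner, its learning rate and its regret theorem are thus replaced by one comparison of a minimizer with a midpoint. The threshold test, the signed losses and the stopping rule are not needed at all. The union bound over rounds becomes an average, which is why the factor $\log(R/\tau)$ disappears.

\paragraph{$\VSTAT$:}
The algorithm never uses the size of a discrepancy, so it does not have to be retuned when the tolerance is measured on another scale. With the same parameters it gives the same bound for $\vSTAT$ (Sec.~\ref{sec:vstat}). This reduces the overhead from $R/\tau^4$ to $R/\tau^2$, which is optimal up to a factor of $\log(1/\tau)$ (Appendix~\ref{app:tight}).

\section{Preliminaries}
We follow the definitions of \cite{Fel17}. Let $[n]\doteq\{1,\dots,n\}$ and $D[\phi]\doteq\mathbf E_{x\sim D}[\phi(x)]$. The set of probability distributions over $Y$ is written $S^Y$. Measures on sets of distributions are discrete. We use the conventions $0\ln 0=0$ and $1/0=\infty$.

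\subsection{Problems over distributions}
A \emph{search problem} $\Z$ consists of a class $\D\subseteq S^X$, a set of solutions $\F$, and a non-empty set $\Z(D)\subseteq\F$ of valid solutions for each $D\in\D$. The task is to output an element of $\Z(D)$ for an unknown $D\in\D$. For $f\in\F$ and $\cP\in S^\F$ put
\[
\Z_f\doteq\{D\in\D \mid f\in\Z(D)\},\qquad
\Z_\cP(\alpha)\doteq\{D\in\D\mid \cP(\Z(D))\ge\alpha\}.
\]
In the \emph{decision problem} $\B(\G,D_0)$ the input is either the reference distribution $D_0$ or a member of the set $\G$, and the task is to tell which case holds.

For finite $X$, let $\KL(U\|C)\doteq\sum_xU(x)\ln(U(x)/C(x))$. The \emph{KL-radius} of $\D$ is
\[
R\doteq\min_{C\in S^X}\max_{D\in\D}\KL(D\|C)\le\ln|X|.
\]

\subsection{Statistical queries}
Until Sec.~\ref{sec:vstat}, a \emph{query} is a function $\phi:X\to[-1,1]$. At tolerance $\tau$, an answer $v$ to $\phi$ is \emph{legal for $D$} if $|v-D[\phi]|\le\tau$. The oracle $\STAT_D(\tau)$ may return any legal answer, and its choice may depend on the interaction so far. We say that $\phi$ \emph{separates} $D$ from $D_0$ if
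\[
|D[\phi]-D_0[\phi]|>\tau .
\]
This word always refers to $\tau$, even when the oracle in use has a smaller tolerance.

We define $\RQC(\Z,\cO,\beta)$ as the least $q$ for which a randomized algorithm with $q$ queries to $\cO$ succeeds with probability at least $\beta$, for every input and every behavior of the oracle. The analogue for deterministic algorithms that always succeed is $\QC(\Z,\cO)$. By padding and truncating, we may assume that an algorithm asks exactly $q$ queries and produces an output whatever answers it receives.

\section{Decision problems}\label{sec:decision}
\begin{defn}[\cite{Fel17}]
For $\mu\in S^\G$ let $\frc(\mu,D_0,\tau)\doteq\sup_\phi\Pr_{D\sim\mu}[\phi\text{ separates }D\text{ from }D_0]$. The \textbf{randomized statistical dimension} of $\B(\G,D_0)$ is
\[
\RSD(\B(\G,D_0),\tau)\doteq\sup_{\mu\in S^\G}\frc(\mu,D_0,\tau)^{-1}.
\]
It is taken to be $0$ when $\G$ is empty. Otherwise it is at least $1$.
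\end{defn}

Feldman derives the next lemma from the minimax theorem. For completeness we give the classical nearest-point argument behind that theorem (cf.\ \cite{vNM44}).

\begin{lem}\label{lem:cover}
Let $\G$ be finite, $1\le d<\infty$ and $\RSD(\B(\G,D_0),\tau)\le d$. There is a measure $\cQ$ on queries such that each $D\in\G$ is separated from $D_0$ by $\phi\sim\cQ$ with probability at least $1/d$. Hence $s$ independent draws from $\cQ$ all fail to separate a given $D\in\G$ with probability at most $e^{-s/d}$.
\end{lem}
\begin{proof}
Let $u_\phi\in\{0,1\}^\G$ indicate which distributions $\phi$ separates from $D_0$. In the convex hull of these finitely many vectors, choose $w$ that minimizes $\sum_D m_D^2$, where $m_D\doteq\max\{1/d-w_D,0\}$. Suppose that $m\ne0$, and let $\mu\doteq m/\|m\|_1$. The hypothesis gives a query $\phi$ with $\langle\mu,u_\phi\rangle\ge1/d$, whereas $\langle\mu,w\rangle<1/d$. The derivative of the objective from $w$ toward $u_\phi$ is then $-2\langle m,u_\phi-w\rangle<0$, a contradiction. So $m=0$, and the coefficients of $w$ as a convex combination define $\cQ$.
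\end{proof}

The second lemma is the standard simulation argument \cite{Kea98,FGRVX17,Fel17}. It requires neither finiteness nor duality.

\begin{lem}\label{lem:simulate}
Let $\A$ solve $\Z$ with probability at least $\beta$ using $q$ queries to $\STAT(\tau)$. Fix $D_0\in S^X$, and let $\cP$ be the distribution of the output of $\A$ when every query $\phi$ is answered by $D_0[\phi]$. If $\G\subseteq\D$ and $\cP(\Z(D))\le\alpha<\beta$ for all $D\in\G$, then
\[
q\ge(\beta-\alpha)\cdot\RSD(\B(\G,D_0),\tau).
\]
\end{lem}
\begin{proof}
Let $\phi_1,\dots,\phi_q$ be the random queries of this run. For $D\in\G$, consider the oracle that answers $D_0[\phi]$ when this is legal for $D$, and answers $D[\phi]$ otherwise. With the same coins, the run of $\A$ with this oracle is identical to the first run unless some $\phi_i$ separates $D$ from $D_0$. Therefore
\[
\beta\le\alpha+\sum_{i\in[q]}\Pr[\phi_i\text{ separates }D\text{ from }D_0].
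\]
The queries $\phi_i$ do not depend on $D$. Averaging over $D\sim\mu$ thus gives $\beta-\alpha\le q\cdot\frc(\mu,D_0,\tau)$ for every $\mu\in S^\G$.
\end{proof}

As in \cite{Fel17}, the two lemmas settle decision problems. Let $d=\RSD(\B(\G,D_0),\tau)$ and $\delta\in(0,1/2)$. By Lemma~\ref{lem:simulate} with $\alpha=\delta$, success probability $1-\delta$ requires $d(1-2\delta)$ queries to $\STAT(\tau)$. Conversely, for finite $\G$ it suffices to ask $\STAT(\tau/2)$ a batch of $\lceil d\ln(1/\delta)\rceil$ queries drawn from $\cQ$, and to output ``$D_0$'' exactly when all the answers are legal for $D_0$.

\section{Characterization for general search problems}\label{sec:search}

\subsection{Reference distributions of least relative entropy}\label{sec:quiet}
Let $X$ and $\D$ be finite. Fix a distribution $C$ that attains the radius $R$, and put $\Psi(U)\doteq\KL(U\|C)$. On the convex hull $\conv(\D)$ this function is finite, continuous and non-negative. On $\D$ it is at most $R$.

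\begin{lem}\label{lem:midpoint}
Let $U$ minimize $\Psi$ over a convex set $K\subseteq\conv(\D)$. For every $V\in K$ and every query $\phi$,
\[
(U[\phi]-V[\phi])^2\le2\,(U[\phi^2]+V[\phi^2])\cdot(\Psi(V)-\Psi(U))\le 4\,(\Psi(V)-\Psi(U)).
\]
\end{lem}
\begin{proof}
Let $M\doteq(U+V)/2$, and write $U=(1+h)M$ and $V=(1-h)M$ with $h:X\to[-1,1]$. Since $M\in K$, we have $\Psi(M)\ge\Psi(U)$. Hence
\[
\Psi(V)-\Psi(U)\ge\Psi(U)+\Psi(V)-2\Psi(M)=M\big[(1+h)\ln(1+h)+(1-h)\ln(1-h)\big]\ge M[h^2].
\]
The last step holds because $(1+y)\ln(1+y)+(1-y)\ln(1-y)$ is even, vanishes at $0$, and has second derivative $2/(1-y^2)\ge2$. By Cauchy--Schwarz, $(U[\phi]-V[\phi])^2=4M[h\phi]^2\le4M[\phi^2]\,M[h^2]$.
\end{proof}

Let $T\doteq\lfloor36R/\tau^2\rfloor+1$. Consider any algorithm that runs for $2T$ rounds and, in each round, asks a batch of queries to $\STAT_D(\tau/3)$, where $D\in\D$ is the input. For $t\in[2T+1]$ define
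\begin{align*}
K_t&\doteq\conv\{D'\in\D\mid\text{all answers received before round $t$ are legal for }D'\},\\
D_t&\doteq\text{a minimizer of $\Psi$ over }K_t.
\end{align*}
The sets $K_1\supseteq K_2\supseteq\cdots$ are compact and contain $D$, and the algorithm knows $D_t$ when round $t$ begins. Call round $t$ \emph{quiet} if $\Psi(D_{t+1})-\Psi(D_t)\le\tau^2/36$.

\begin{lem}\label{lem:quiet}
However the batches are chosen, at least $T$ rounds are quiet. No query asked in a quiet round $t$ separates $D$ from $D_t$.
\end{lem}
\begin{proof}
We have
\[
0\le\Psi(D_1)\le\dots\le\Psi(D_{2T+1})\le\Psi(D)\le R<T\tau^2/36,
\]
so fewer than $T$ of the $2T$ increments exceed $\tau^2/36$.

Let $\phi$ be asked in a quiet round $t$, and let $v$ be the answer. It is legal for all the distributions that generate $K_{t+1}$, and so also for their mixture $D_{t+1}$. Therefore
\begin{equation}\label{eq:triangle}
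|D_t[\phi]-D[\phi]|\le|D_t[\phi]-D_{t+1}[\phi]|+|D_{t+1}[\phi]-v|+|v-D[\phi]|\le\frac\tau3+\frac\tau3+\frac\tau3,
\end{equation}
where the first term is bounded by Lemma~\ref{lem:midpoint} with $K=K_t$, $U=D_t$ and $V=D_{t+1}$.
\end{proof}

\subsection{Deterministic dimension for search problems}
As a warm-up we recover the deterministic characterization of \cite[Sec.~4.1]{Fel17}. It is not needed for the main theorem. In both upper bound proofs below we assume that $1\le d<\infty$ and $R>\tau^2/4$, so that $T\le40R/\tau^2$. The remaining cases are trivial (Remark~\ref{rem:trivial}).

\begin{defn}[\cite{Fel17}]
The \textbf{statistical dimension} of $\Z$ is
\[
\SD(\Z,\tau)\doteq\sup_{D_0\in S^X}\inf_{f\in\F}\RSD(\B(\D\setminus\Z_f,D_0),\tau).
\]
\end{defn}

\begin{thm}\label{thm:det}
Let $d=\SD(\Z,\tau)$. Then $\QC(\Z,\STAT(\tau))\ge d$. If $X$ and $\D$ are finite, then $\QC(\Z,\STAT(\tau/3))=O(d\cdot\log|\D|\cdot R/\tau^2)$.
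\end{thm}
\begin{proof}
For a deterministic algorithm and any $D_0$, the measure $\cP$ of Lemma~\ref{lem:simulate} is concentrated on one solution $f$. That lemma with $\G=\D\setminus\Z_f$, $\alpha=0$ and $\beta=1$ gives the lower bound.

For the upper bound, choose in round $t$ a solution $f_t$ with $\RSD(\B(\D\setminus\Z_{f_t},D_t),\tau)\le d$. One exists because $\D$ has finitely many subsets, so the infimum is attained. For $s=\lfloor d\ln|\D|\rfloor+1$ we have $|\D|e^{-s/d}<1$. By Lemma~\ref{lem:cover}, some batch of $s$ queries therefore separates every member of $\D\setminus\Z_{f_t}$ from $D_t$. Ask this batch. At the end, output $f_t$ for any quiet round $t$. By Lemma~\ref{lem:quiet}, $D\in\Z_{f_t}$.
\end{proof}

\subsection{Randomized dimension for search problems}
\begin{defn}[\cite{Fel17}]\label{def:rsd}
For $\alpha\in(0,1]$, the \textbf{randomized statistical dimension} of $\Z$ is
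\[
\RSD(\Z,\tau,\alpha)\doteq\sup_{D_0\in S^X}\inf_{\cP\in S^\F}\RSD(\B(\D\setminus\Z_\cP(\alpha),D_0),\tau).
\]
\end{defn}
This is the quantity written $\RSD_{\kappa_1}(\Z,\tau,\alpha)$ in \cite{Fel17}.

\begin{thm}\label{thm:main}
Let $\Z$ be a search problem, $\tau>0$, $\alpha\in(0,1]$ and $d=\RSD(\Z,\tau,\alpha)$. For every $\beta>\alpha$,
\[
\RQC(\Z,\STAT(\tau),\beta)\ge d\,(\beta-\alpha).
\]
If $X$ and $\D$ are finite, then for every $\delta\in(0,1)$,
\[
\RQC(\Z,\STAT(\tau/3),\alpha(1-\delta))=O\left(d\cdot\frac R{\tau^2}\cdot\log\frac2\delta\right).
\]
In particular, this bound holds for success probability $\alpha-\delta$.
\end{thm}
\begin{proof}
For the lower bound, apply Lemma~\ref{lem:simulate} with $\G=\D\setminus\Z_\cP(\alpha)$ and take the supremum over $D_0$.

For the upper bound, let $s\doteq\lceil d\ln(2/\delta)\rceil$. The following algorithm asks $2Ts$ queries.
\begin{enumerate}
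\item In round $t=1,\dots,2T$, choose $\cP_t\in S^\F$ such that the set $\G_t\doteq\D\setminus\Z_{\cP_t}(\alpha)$ satisfies $\RSD(\B(\G_t,D_t),\tau)\le d$. (The infimum is attained since $\D$ is finite.) Ask $s$ independent queries from the measure that Lemma~\ref{lem:cover} provides for $\G_t$ and $D_t$.
\item Pick a quiet round $t$ uniformly at random, and output a solution drawn from $\cP_t$.
\end{enumerate}

Call round $t$ \emph{unlucky} if $D\in\G_t$ and yet no query of that round separates $D$ from $D_t$. Conditioned on the earlier rounds, this has probability at most $e^{-s/d}\le\delta/2$. So the number $L$ of unlucky rounds has $\mathbf E[L]\le T\delta$. By Lemma~\ref{lem:quiet} there are at least $T$ quiet rounds, and hence the chosen round is unlucky with probability at most $\mathbf E[L/T]\le\delta$.

By the same lemma, no query of the chosen round separates $D$ from $D_t$. If that round is not unlucky, it follows that $D\notin\G_t$, which means that $\cP_t(\Z(D))\ge\alpha$. The output is therefore valid with probability at least $\alpha(1-\delta)$.
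\end{proof}

\begin{remark}\label{rem:trivial}
If $d=\infty$, the upper bounds are vacuous. In the other excluded cases no queries are needed. If $d=0$, then $\G_1$ is empty. If $R\le\tau^2/4$, then Lemma~\ref{lem:midpoint} with $U=D_1$ shows that no query separates any member of $\D$ from $D_1$, so $d<\infty$ again forces $\G_1$ to be empty. Either way a draw from $\cP_1$ succeeds with probability at least $\alpha$. The same reasoning applies to $f_1$ in Theorem~\ref{thm:det}.
\end{remark}

\begin{remark}
All the reference distributions lie in $\conv(\D)$, so the upper bounds need the supremum over $D_0$ only on that set. In \cite{Fel17} this refinement calls for a modification of the algorithm.
\end{remark}

\section{Characterizing the power of $\VSTAT$}\label{sec:vstat}
Feldman states his results on $\VSTAT$ in terms of the oracle $\vSTAT_D(\tau)$, which he shows to be equivalent to $\VSTAT_D(1/\tau^2)$ up to a constant factor in $\tau$. We do the same. A query is now a function $\phi:X\to[0,1]$, and an answer $v\ge0$ is legal for $D$ if $|\sqrt v-\sqrt{D[\phi]}|\le\tau$. Accordingly, $\phi$ separates $D$ from $D_0$ if $|\sqrt{D[\phi]}-\sqrt{D_0[\phi]}|>\tau$. With these meanings, Def.~\ref{def:rsd} defines the dimension $\RSD_{\kappa_v}(\Z,\tau,\alpha)$.

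\begin{thm}\label{thm:vstat}
Theorem~\ref{thm:main} holds with $\vSTAT$ in place of $\STAT$ and $d=\RSD_{\kappa_v}(\Z,\tau,\alpha)$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:cover} does not depend on the meaning of separation. Lemma~\ref{lem:simulate} uses only that $D_0[\phi]$ is legal for $D$ when $\phi$ does not separate them, which is still true.

For $\phi:X\to[0,1]$ we have $U[\phi^2]+V[\phi^2]\le(\sqrt{U[\phi]}+\sqrt{V[\phi]})^2$. Dividing the first inequality of Lemma~\ref{lem:midpoint} by this square gives
\[
\left(\sqrt{U[\phi]}-\sqrt{V[\phi]}\right)^2\le2\,(\Psi(V)-\Psi(U)),
\]
which also holds trivially when the square is $0$. Legality of a given answer for $D'$ still says that $D'[\phi]$ lies in a certain interval, so it passes to mixtures. Hence \eqref{eq:triangle} holds with each mean, and $v$, replaced by its square root. This proves Lemma~\ref{lem:quiet} for $\vSTAT$. The proof of Theorem~\ref{thm:main} and Remark~\ref{rem:trivial} now apply unchanged.
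\end{proof}

\section{Conclusions}
The passage from decision to search in the SQ model rests on Lemma~\ref{lem:quiet}: whatever is asked, the consistent mixture of least relative entropy predicts most batches of queries to within the tolerance. The dimension enters only in the choice of what to ask.

Like the original algorithm, ours is not computationally efficient in general. It also keeps track of all the answers it has received. The application to memory-limited streaming in \cite{Fel17} relies on the short description of the Multiplicative Weights state, and our algorithm as stated does not replace it there.

\appendix
\section{The overhead is nearly optimal}\label{app:tight}
The following counting example is not used above. It shows that, for either oracle, the factor $R/\tau^2$ cannot be reduced in general by more than $O(\log(1/\tau))$.

Let $\tau\le1/8$, $k\ge8$ and $X=\{0,1\}^k$. For $\theta\in\{\pm1\}^k$, let $D_\theta$ be the product distribution with $D_\theta[x_i]=1/2+3\tau\theta_i$. A solution $f\in\{\pm1\}^k$ is valid for $D_\theta$ if it differs from $\theta$ in at most $k/4$ coordinates. Taking $C$ uniform and using $\ln y\le y-1$ in each coordinate gives $R\le36k\tau^2$.

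Given $D_0$, let $f_i$ be the sign of $D_0[x_i]-1/2$, with ties broken arbitrarily. If $f_i\ne\theta_i$, then $D_0[x_i]$ and $D_\theta[x_i]$ differ by at least $3\tau$, and their square roots differ by at least $3\tau/2$. So whenever $f$ is invalid for $D_\theta$, a uniformly random coordinate separates $D_\theta$ from $D_0$ with probability more than $1/4$, in both senses. Both dimensions are therefore at most $4$, for every $\alpha$.

An oracle of tolerance $\tau/3$ may round the true mean (for $\vSTAT$, its square root) toward zero to a multiple of $\tau/3$. It then has at most $7/\tau$ possible answers, so an algorithm with $q$ queries and fixed coins has at most $(7/\tau)^q$ possible outputs. Each output is valid for at most a fraction $e^{-k/8}$ of all $\theta$, by Hoeffding's bound $\Pr[\mathrm{Bin}(k,1/2)\le k/4]\le e^{-k/8}$. Success probability $1/2$ thus requires
\[
q\ge\frac{k/8-\ln2}{\ln(7/\tau)}=\Omega\left(\frac{R}{\tau^2\log(1/\tau)}\right).
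\]

\end{document}
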